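\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\V}{\mathbf{V}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Zz}{\mathbb{Z}}
\newcommand{\dOS}{d(\Omega,\cS)}

\begin{document}

\title{A Short Proof of Periodicity away from the Threshold in Discrete Time
Integrate-and-Fire Networks with Conductance Based Synapses.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Cessac and Vi\'eville on discrete
time Integrate-and-Fire networks with conductance based synapses, constant
input and fixed weights. If the $\omega$-limit set lies at a positive distance
from the threshold, then it is a finite union of periodic orbits, and the
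trajectories on it are in one-to-one correspondence with their raster plots.
The proof recovers each firing state from finitely many preceding ones by
rounding a convergent series. It applies directly to summable synaptic profiles
of infinite range, and it needs only a gap \emph{below} the threshold.
The same authors give a second criterion for periodicity, based on a bound $T$
on the first firing times. We derive it for $N$ neurons whose synapses have no
memory, with $2^{N(T+1)}$ in place of $T$ as the bound on the periods. Two
examples show that the bound $T$ is incorrect, and that this second criterion
fails when the synaptic memory is infinite.
\end{abstract}

A network of spiking neurons can be described by its membrane potentials or by
the list of its spikes, the raster plot. One would like to know what the
network does at large times under a constant input, and whether the second
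description loses anything. Even for Integrate-and-Fire (IF) models these
questions are not routine. The leak makes the dynamics contracting, but the
threshold makes it discontinuous, and a single neuron with a slowly fading
self-inhibition can already fire aperiodically \citep{NS,Keener}.

\citet{CV} addressed both questions for a discrete time network with
conductance based synapses. Their main result, Theorem~2 of that paper, assumes
that the $\omega$-limit set $\Omega$ is at a positive distance from the set
$\cS$ where some neuron is exactly at threshold. It states that $\Omega$ then
consists of finitely many periodic orbits, and that a trajectory on $\Omega$ is
determined by its raster plot. For the proof they refer to \citet{C08}, who
treats synapses without memory by constructing a finite Markov partition for an
iterate of the dynamics. The periodicity statement has since been obtained for
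general piecewise contracting maps by \citet[Theorem~3.1]{CGMU}; see also
\citet{CG} for continuous time IF networks. The shortest proof that we know is
that of \citet[Theorem~2.8]{JL}. They show that a high iterate sends the whole
phase space close to the attractor, deduce that it maps each cell of a refined
partition into another cell, and apply the contraction mapping theorem along
the cycles of cells.

These proofs all take place in the phase space of an autonomous map. A
conductance, however, depends on all the past spikes and is not erased by the
reset. To use them one must first add the synaptic state to the phase space and
find a metric for which the enlarged map is piecewise contracting. Moreover,
the general theorems put their hypothesis on an attractor which contains the
limit sets and may be larger.

The proof given here works with the raster plot from the start. Up to an error
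that tends to zero, the potential is a continuous function of the past spikes,
so finitely many firing states give it to any prescribed accuracy. If the
potential keeps away from the threshold, rounding this approximation gives the
next firing state \emph{exactly}. The raster plot is then generated by a map of
a finite set, and both assertions follow. We need no refined partition, no
stable manifold, no fixed point theorem, and no transient time common to all
initial conditions.

The ingredients have a history. The expression of the potential in terms of the
raster plot is in \citet{C08} and \citet{CV}. Infinite pasts, and continuity
with respect to the raster plot, are used by \citet{C11} for networks with
noise; this kind of continuity is the fading memory of \citet{BC}. That a
finite block of spikes predicts the next firing state is the meaning which
\citet{C08} gives to his Markov partition, and the passage from such a rule to
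periodicity is the pigeonhole argument of \citet{MH}. Our contribution is to
obtain the rule directly, in one step, and to read the whole theorem from it.

Section~\ref{Smodel} defines the model. Section~\ref{Sdyn} proves the main
theorem. It then turns to the other periodicity criterion of \citet{CV}, their
Theorem~1, which is false as printed and of which we prove a corrected version.
Section~\ref{Sdisc} discusses the scope of the argument. The appendix concerns
only this other criterion.

\section{Setting.}\label{Smodel}

\subsection{Raster plots and dynamics.}

There are $N$ neurons, with potentials $\V(t)=[V_k(t)]_{k=1}^N$ and threshold
$\theta$. The time step is $1$, the reset potential is $0$, and $\|\cdot\|$ is
the maximum norm. A \emph{firing state} is an element of $\Lambda=\{0,1\}^N$,
and a \emph{raster plot} is a sequence $\omega:\Zz\to\Lambda$. Its
\emph{history} at time $t$ is
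\[
[\omega]_t=(\omega(t),\omega(t-1),\dots)\in\cH=\Lambda^{\mathbb N}.
\]
The space $\cH$ is compact for the product topology, in which two histories are
close when their first entries agree. The model of \citet{CV} is
\begin{equation}\label{model}
V_k(t+1)=\gamma_k([\omega]_t)\,[1-\omega_k(t)]\,V_k(t)+J_k([\omega]_t),
\qquad \omega_k(t)=\chi[V_k(t)\geq\theta],
\end{equation}
where $\chi$ is the indicator function. Throughout the paper we assume:
\begin{itemize}
\item[\textbf{(F)}] the functions $\gamma_k$ and $J_k$ are continuous on $\cH$,
and $0\leq\gamma_k<1$.
\end{itemize}
By compactness, $\gamma_k\leq\rho$ and $|J_k|\leq B$ for some $\rho<1$ and
$B<\infty$.

\subsection{Examples.}

\textbf{Synapses without memory.} In the Beslon-Mazet-Soula (BMS) model
\citep{BMS}, $\gamma_k=\gamma\in[0,1[$ is constant and
$J_k([\omega]_t)=\sum_jW_{kj}\,\omega_j(t)+i_k^{(ext)}$. Clearly (F) holds.

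\medskip\noindent
\textbf{Conductance based synapses.} Take weights $G^\pm_{kj}\geq0$, reversal
potentials $E^\pm$ and $E_L$, a leak time $\tau_L>0$, and measurable profiles
$\alpha^\pm\geq0$ with $\sum_{n\geq0}\sup_{[n,n+1]}\alpha^\pm<\infty$. This
includes the profiles $\frac t\tau e^{-t/\tau}$ and $\frac1\tau e^{-t/\tau}$ of
\citet{CV}. For $u\in[0,1[$ and $h=[\omega]_t$, the conductance and the current
at time $t+u$ are
\[
g_k(u,h)=\frac1{\tau_L}+g_k^++g_k^-,\qquad
i_k(u,h)=\frac{E_L}{\tau_L}+E^+g_k^++E^-g_k^-+i_k^{(ext)},
\]
where $g_k^\pm=\sum_jG^\pm_{kj}\sum_{n\geq0}\alpha^\pm(n+u)\,\omega_j(t-n)$.
The coefficients of (\ref{model}) are
\[
\gamma_k(h)=e^{-\int_0^1g_k(u,h)\,du},\qquad
J_k(h)=\int_0^1i_k(u,h)\,e^{-\int_u^1g_k(v,h)\,dv}\,du .
\]
The series in $n$ converge uniformly in $(u,h)$. Hence $g_k$ and $i_k$ are
bounded and continuous in $h$, uniformly in $u$, so $\gamma_k$ and $J_k$ are
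continuous. As $\gamma_k\leq e^{-1/\tau_L}$, (F) holds.

\subsection{Trajectories and the $\omega$-limit set.}

A \emph{trajectory} is a solution of (\ref{model}) for $t\geq0$, with
$\omega(t)=0$ for $t<0$. As in \citet{CV}, $\V(0)$ ranges over a box
$\cM=[V_{min},V_{max}]^N$ which the trajectories do not leave.

\begin{definition}
The $\omega$-limit set $\Omega$ is the set of all limit points, as
$t\to+\infty$, of all trajectories. Its distance to the singularity set
$\cS=\{\V\in\cM \mid V_k=\theta \text{ for some } k\}$ is\footnote{\citet{CV}
take a further infimum along the forward orbit of $\V$. This can only lower the
value, so their hypothesis $\dOS>0$ implies ours.}
\[
\dOS=\inf_{\V\in\Omega}\,\min_k|V_k-\theta| .
\]
\end{definition}

When synapses have memory, a point of $\Omega$ does not determine its own
future, so an orbit in $\Omega$ has to come with its past.

\begin{definition}
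A \emph{complete trajectory} is a bounded solution of (\ref{model}) for all
$t\in\Zz$. It is a \emph{periodic orbit} if it is periodic in $t$, and a
\emph{trajectory on $\Omega$} if its values lie in $\Omega$.
\end{definition}

In the BMS model the past plays no role, and these are the usual orbits of a
map.

\section{Analysis of the asymptotic dynamics.}\label{Sdyn}

\subsection{The potential as a function of the spikes.}

Write $a_k([\omega]_t)=\gamma_k([\omega]_t)[1-\omega_k(t)]\in[0,\rho]$.
Iterating (\ref{model}) into the remote past suggests defining
$\Psi:\cH\to\mathbb R^N$ by
\begin{equation}\label{Psi}
\Psi_k([\omega]_t)=\sum_{n\geq0}J_k([\omega]_{t-n})
\prod_{l=0}^{n-1}a_k([\omega]_{t-l}).
\end{equation}

\begin{proposition}\label{Pdec}
The function $\Psi$ is uniformly continuous. Along a trajectory,
$\V(t+1)-\Psi([\omega]_t)\to0$ as $t\to+\infty$. Along a complete trajectory,
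$\V(t+1)=\Psi([\omega]_t)$ for all $t$.
\end{proposition}

\begin{proof}
The $n$-th term of (\ref{Psi}) is continuous and bounded by $B\rho^n$, and
$\cH$ is compact. This gives the first claim. Separating the term $n=0$ gives,
for any raster plot,
\begin{equation}\label{rec}
\Psi_k([\omega]_t)=a_k([\omega]_t)\,\Psi_k([\omega]_{t-1})+J_k([\omega]_t).
\end{equation}
Subtracting (\ref{rec}) from (\ref{model}), we see that
$\mathbf e(t)=\V(t)-\Psi([\omega]_{t-1})$ satisfies
$\|\mathbf e(t+1)\|\leq\rho\|\mathbf e(t)\|$. So it tends to $0$, and it
vanishes if it is bounded on $\Zz$.
\end{proof}

\subsection{The structure of $\Omega$.}

We shall use the hypothesis $\dOS>0$ only through the following gap condition.
\begin{itemize}
\item[\textbf{(G)}] There is $\epsilon>0$ such that, along each trajectory, no
$V_k(t)$ lies in $]\theta-\epsilon,\theta[$ once $t$ is large enough. How large
may depend on the trajectory.
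\end{itemize}
If $\dOS>0$, then (G) holds for any $0<\epsilon<\dOS$. Indeed, infinitely many
visits to this interval would produce a point of $\Omega$ within $\epsilon$ of
$\cS$.

\begin{theorem}\label{Tmain}
Consider (\ref{model}) under assumption {\rm(F)}. Suppose that $\dOS>0$ or,
more generally, that {\rm(G)} holds. Then there is an integer $R\geq1$ with the
following properties.
\begin{enumerate}
\item $\Omega$ is the union of finitely many periodic orbits, and has at most
$2^{NR}$ points. Every trajectory converges to one of these orbits and
eventually has the same raster plot.
\item Every trajectory on $\Omega$ is periodic, with period at most $2^{NR}$,
and is determined by its firing states at any $R$ consecutive times. In
particular, trajectories on $\Omega$ are in one-to-one correspondence with
their raster plots.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $R$ such that $\|\Psi(h)-\Psi(h')\|\leq\epsilon/4$ whenever $h$ and $h'$
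have the same first $R$ entries. Let
$w_t=(\omega(t),\dots,\omega(t-R+1))\in\Lambda^R$, which we regard as a history
by appending zeros.

\emph{The rule.} Along a trajectory, Proposition~\ref{Pdec} gives
$\|\V(t+1)-\Psi(w_t)\|<\epsilon/2$ for large $t$. By (G), each $V_k(t+1)$ is
then either $\geq\theta$ or $\leq\theta-\epsilon$. Hence
\begin{equation}\label{rule}
\omega_k(t+1)=\chi\left[\Psi_k(w_t)>\theta-\epsilon/2\right].
\end{equation}
Thus $w_{t+1}=f(w_t)$ for large $t$, where $f$ is a map of the finite set
$\Lambda^R$ to itself which does not depend on the trajectory.

\emph{Item 2.} Along a trajectory on $\Omega$, (\ref{rule}) holds for
\emph{all} $t\in\Zz$, because $\V(t+1)=\Psi([\omega]_t)$ and, by (G), no point
of $\Omega$ has a coordinate in $]\theta-\epsilon,\theta[$. A two-sided orbit
of a map of a finite set runs around a cycle. So $(w_t)$ is periodic and is
determined by any one of its terms. It determines $\omega$, and $\omega$
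determines $\V$ through $\Psi$. In particular there are at most $2^{NR}$
trajectories on $\Omega$, time shifts included.

\emph{Item 1.} Along any trajectory $\V$, the sequence $(w_t)$ enters a cycle
of $f$. So $\omega$ agrees at large times with a raster plot $\eta$ of some
period $p$. Set $\U(t+1)=\Psi([\eta]_t)$, a sequence of period $p$. The
histories $[\omega]_t$ and $[\eta]_t$ share more and more entries, so
$\V(t)-\U(t)\to0$ by Proposition~\ref{Pdec}. Consequently
$U_k(t)=\lim_nV_k(t+np)$ is $\geq\theta$ if $\eta_k(t)=1$, and
$\leq\theta-\epsilon$ if $\eta_k(t)=0$. With (\ref{rec}), this shows that $\U$
is a periodic orbit with raster plot $\eta$. Its values are exactly the limit
points of $\V$. So $\Omega$ is covered by the trajectories on $\Omega$, which
we have just counted.
\end{proof}

\noindent\textbf{Remarks.}
\begin{enumerate}
\item \emph{The orbits are stable when $\dOS>0$.} Perturb a point of one of
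them by less than $\dOS$, keeping its history. The firing state, and hence the
coefficients in (\ref{model}), are unchanged, so the norm of the perturbation
is multiplied by at most $\rho$. By induction the raster plot never changes and
the perturbation decays exponentially.

\item \emph{Condition {\rm(G)} is also necessary for item 1.} If item 1 holds,
choose $\epsilon$ such that every coordinate below $\theta$ on the finitely
many orbits is at most $\theta-2\epsilon$. At large times a quiescent neuron is
also quiescent on the limiting orbit, so its potential is below
$\theta-\epsilon$.

\item \emph{The size of $R$.} In the BMS model, two histories with the same
first $R$ entries give the same first $R$ terms in (\ref{Psi}). Their images
under $\Psi$ therefore differ by at most $2B\gamma^R/(1-\gamma)$. With
$\epsilon=\dOS/2$, any $R\geq1$ such that $16B\gamma^R\leq(1-\gamma)\dOS$ will
do. For this model, this is a rigorous form of the estimate
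$2^{N\log\dOS/\log\gamma}$ for the periods given by \citet{CV}.
\end{enumerate}

\subsection{Bounded firing times.}\label{Sbounded}

Theorem~1 of \citet{CV} rests on a different hypothesis:
\begin{itemize}
\item[\textbf{(B)}] There are $\epsilon>0$ and an integer $T$ such that, along
each trajectory, each neuron $k$ either fires during $[0,T]$ or satisfies
$V_k(t)<\theta-\epsilon$ for all large $t$.
\end{itemize}
It asserts that $\Omega$ then consists of finitely many periodic orbits of
period at most $T$. This cannot be proved as it stands.

\begin{proposition}\label{Pex}
\leavevmode
\begin{enumerate}
\item There is a BMS network which satisfies {\rm(B)} with $T=3$, and whose
periodic orbits have least period $6$.
\item There is a conductance based network, with one neuron and an exponential
profile, which satisfies {\rm(B)} with $T=1$, has no periodic orbit, and has an
infinite $\omega$-limit set. In it the neuron even fires during every interval
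$[s,s+1]$, $s\geq0$.
\end{enumerate}
\end{proposition}

The proof is in appendix~\ref{Aex}. With finite memory and a larger bound on
the periods, the criterion becomes a special case of Theorem~\ref{Tmain}.

\begin{theorem}\label{Tfin}
Assume {\rm(F)}, and that $\gamma_k$ and $J_k$ depend only on the $m\geq1$
latest firing states. Suppose that {\rm(B)} holds with $[0,T]$ replaced by
$[s,s+T]$, for every integer $s\geq0$, with the same $\epsilon$ and $T$. Then
{\rm(G)} holds, and $\Omega$ is a finite union of periodic orbits of period at
most $2^{N(T+m)}$.

In particular, in the BMS model {\rm(B)} alone implies that $\Omega$ is a
finite union of periodic orbits of period at most $2^{N(T+1)}$.
\end{theorem}

The proof is in appendix~\ref{Afin}.

\section{Discussion.}\label{Sdisc}

Two properties of the model were used: the potential depends continuously on
the past spikes, and it eventually stays out of an interval below the
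threshold. The first comes from the leak and from the summability of the
synaptic profiles. It holds for all values of the weights, so the second is the
only real restriction. By Remark~2, it is exactly what is needed for potentials
and spikes to settle together on finitely many cycles.

This also explains why the two criteria of \citet{CV} behave differently. A
spike erases the memory of the membrane but not that of the synapses. When the
latter is finite, a neuron which fires with bounded waiting times has only
finitely many possible potentials, and a gap appears automatically. When it is
infinite, these potentials can accumulate at the threshold however often the
neuron fires.

The argument assumes a constant input and fixed weights, and it gives no bound
on the transients. Nor does it say whether the gap is present for typical
parameters. Genericity results for other classes of piecewise contractions are
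proved by \citet{JL} and \citet{GP}.

\appendix
\section{Appendix.}

\subsection{Proof of Theorem~\ref{Tfin}.}\label{Afin}

Let $t\geq T$, and suppose that neuron $k$ fires at a time $s\in[t-T,t]$. Then
$a_k([\omega]_s)=0$. By (\ref{model}) and (\ref{rec}),
$V_k(t+1)=\Psi_k([\omega]_t)$, and the terms of (\ref{Psi}) with $n>T$ vanish.
So $V_k(t+1)$ is a function of the $T+m$ latest firing states, the same for all
trajectories. These $N$ functions take their values in a finite set $E$.
Decrease $\epsilon$ so that $E$ does not meet $]\theta-\epsilon,\theta[$; this
preserves the hypothesis.

Along a given trajectory, each neuron is of at least one of two kinds. Either
it fires in every interval $[s,s+T]$, and its potential lies in $E$ from time
$T+1$ on; or its potential is below $\theta-\epsilon$ at large times. So (G)
holds and Theorem~\ref{Tmain} applies.

For large $t$, the $T+m$ latest firing states determine the next one. Indeed, a
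neuron which has fired during $[t-T,t]$ has a known potential at time $t+1$,
and a neuron which has not is of the second kind and stays quiescent. The
eventual period of the raster plot is therefore at most $2^{N(T+m)}$, and so is
the period of the limiting orbit.

In the BMS model $m=1$, and $\V(s)\in\cM$ can be taken as a new initial
condition. So (B) implies its own version for $[s,s+T]$. \qed

\subsection{Proof of Proposition~\ref{Pex}.}\label{Aex}

\textbf{Item 1.} Take $N=2$, $W=0$, $\gamma=\frac12$, $\theta=1$,
$i^{(ext)}=(\frac34,\frac58)$ and $\cM=[0,2]^2$. After a spike, or starting
from $0$, the first neuron goes through the values $\frac34,\frac98$ and the
second through $\frac58,\frac{15}{16},\frac{35}{32}$. A larger initial
potential cannot delay the first spike, so (B) holds with $T=3$. The two
neurons have periods $2$ and $3$, so the network has period $6$.

\medskip\noindent
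\textbf{Item 2.} Take $N=1$, $\tau_L=1$, $E_L=0$, $i^{(ext)}=1$, and one
inhibitory synapse from the neuron to itself, with $E^-=0$ and
$G^-\alpha^-(u)=2^{-u}$ for $u\geq0$. Put
$x(t)=\sum_{n\geq0}2^{-n}\omega(t-n)$. The conductance at time $t+u$ is
$1+2^{-u}x(t)$, so $\gamma\leq e^{-1}$ and $J=j(x(t))$, where
\[
j(x)=\int_0^1e^{-\int_u^1(1+2^{-v}x)\,dv}\,du\ \in\ ]0,1-e^{-1}]
\]
is continuous and strictly decreasing for $x\geq0$. Trajectories thus stay in
$\cM=[0,1]$, and complete trajectories are nonnegative by
Proposition~\ref{Pdec}. Fix an irrational $\beta\in\,]\frac12,1[$ and set
\[
c=\sum_{n\geq1}2^{-n}\lfloor(n+1)\beta\rfloor\geq1,\qquad\theta=j(c).
\]
If $\omega(t)=1$ then $V(t+1)=j(x(t))$. If $\omega(t)=0$ then $x(t)\leq1\leq c$
and $V(t+1)\geq j(x(t))\geq\theta$. So the neuron is never quiescent twice in a
row, which gives (B) with $T=1$. In both cases,
\begin{equation}\label{NSrule}
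\omega(t+1)=\chi[x(t)\leq c].
\end{equation}
This is the recursion of \citet{NS}, and $c$ is one of its classical aperiodic
parameters \citep[see also][]{Keener}. We include a direct verification.

\emph{No raster plot is eventually periodic.} Suppose that $\omega$ agrees at
large times with a periodic $\eta$, whose firing rate $r$ is then rational. Put
$S_n(t)=\sum_{l=0}^{n-1}\eta(t-l)$ and
\[
\xi(t)=\sum_{n\geq0}2^{-n}\eta(t-n)=\sum_{n\geq1}2^{-n}S_n(t).
\]
Passing to the limit in (\ref{NSrule}) along multiples of the period, we get
$\xi(t)\leq c$ when $\eta(t+1)=1$, and $\xi(t)\geq c$ when $\eta(t+1)=0$.
Define $D$ on $\Zz$ by $D(0)=0$ and $D(t)-D(t-1)=\eta(t)-\beta$, so that
$D(t)=(r-\beta)t+O(1)$.

If $r<\beta$, let $t+1$ be the least integer at which $D<0$. Then
$D(t+1)<D(t-n)$, that is, $\eta(t+1)+S_n(t)<(n+1)\beta$, for all $n\geq0$. The
case $n=0$ gives $\eta(t+1)=0$. Hence $S_n(t)\leq\lfloor(n+1)\beta\rfloor$ for
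all $n$, strictly for large $n$ since $r<\beta$. So $\xi(t)<c$, a
contradiction.

If $r>\beta$, let $t+1$ be the least integer at which $D>0$. Now
$\eta(t+1)+S_n(t)>(n+1)\beta$ for all $n\geq0$. Hence $\eta(t+1)=1$ and
$S_n(t)\geq\lfloor(n+1)\beta\rfloor$, strictly for large $n$. So $\xi(t)>c$,
again a contradiction. In particular there is no periodic orbit.

\emph{The set $\Omega$ is infinite.} Suppose not, and fix a trajectory. At a
firing time $x(t)=j^{-1}(V(t+1))$. At a quiescent time $t\geq1$ we have
$x(t)=x(t-1)/2$, and $t-1$ is a firing time. So the set $A$ of limit points of
$x$ is finite. For $t\geq2$, $x(t)$ lies in $[0,1]$ if $\omega(t)=0$ and in
$[\frac54,2]$ if $\omega(t)=1$. Therefore $x(t-1)=\varphi(x(t))$, where
$\varphi(x)=2x$ on the first interval and $\varphi(x)=2x-2$ on the second. By
continuity $\varphi(A)\subset A$, and the point $y(t)\in A$ nearest to $x(t)$
satisfies $y(t-1)=\varphi(y(t))$ for large $t$. An infinite backward orbit in a
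finite set runs around a cycle. So $y$ is eventually periodic. Since
$\omega(t)=\chi[y(t)>1]$ for large $t$, so is $\omega$, which we have excluded.
\qed

\end{document}
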